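# Total Curvatures of Trajectories of Symmetric Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K_k$ be the integral of the $k$th curvature, with respect to arc length, along a whole trajectory of $\dot r(t)=Ar(t)$ in $\mathbb R^n$. When $A$ is symmetric and the first $n$ derivatives of $r$ are linearly independent, we prove that
(1) $K_1+\dots+K_{n-1}$ lies between $\binom n2$ and $18\binom n2$, whatever the eigenvalues and the initial value;
(2) $K_k\le25n\sqrt k$ and $K_1+\dots+K_k\le25nk$, and the order of the second bound is optimal.
For $k\le n/2$ there are such trajectories with $K_k\ge cn\,\mathrm e^{c\sqrt{\log k}}$, where $c>0$ is absolute. If $A$ is only similar to a real diagonal matrix, the sum in (1) can have order $n^3$. The upper bounds come from an exact crossing identity for the Toda lattice, and the superlinear examples come from planar $k$-sets.

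## 1. Introduction

Wang, Sun, Cao and Zhang [17] related the stability of $\dot r(t)=Ar(t)$ to the limits of the curvatures $\kappa_k(t)$ of its trajectories. For a diagonal matrix they wrote $\kappa_k$ in terms of sums of Vandermonde determinants and compared the leading exponentials. Before the leading terms take over, other terms dominate in turn, and the trajectory bends at each change. We ask how much bending and twisting accumulates in total.

Let $n\ge2$. Call a trajectory *nondegenerate* if $\dot r(0),\dots,r^{(n)}(0)$ are linearly independent, and define its *total curvatures* by

$$K_k=\int_{-\infty}^{+\infty}\kappa_k(t)\,\|\dot r(t)\|\,dt\qquad(1\le k\le n-1).$$

Thus $K_2$ is the total torsion. When $A$ is symmetric, every nonconstant trajectory becomes nondegenerate after a translation and restriction to the span of its derivatives.

Gilkey et al. [6] studied when $K_1$ is finite. For real eigenvalues, Crofton's formula (Proposition 5.1) turns bounds on zeros of Wronskians into bounds on $K_k$. Descartes' rule then gives $K_1\le\pi(n-1)$. Results of Saldanha, Shapiro and Shapiro [13, 14] give $K_2\le2\pi(n-2)$ and $K_k\le\pi2^{3-k}(n-k+1)^{2k-3}$ for $k\ge3$. The Grassmann convexity conjecture stated there would give $K_k\le\pi k(n-k)$, whose sum is cubic in $n$. For symmetric matrices the sum turns out to be quadratic on every nondegenerate trajectory.

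**Theorem 1.1.** *Let $A$ be a real symmetric $n\times n$ matrix, and let $r(t)$ be a nondegenerate trajectory. Then*

*(1)* $\displaystyle\binom n2\le\sum_{k=1}^{n-1}K_k\le18\binom n2$;

*(2) for every $S\subseteq\{1,\dots,n-1\}$,*

$$\sum_{k\in S}K_k\le25\Big(n\sum_{k\in S}k(n-k)\Big)^{1/2}.$$

*In particular, $K_k\le25n\sqrt k$ and $K_1+\dots+K_k\le25nk$.*

The next theorem shows that the order $nk$ is optimal. It also shows that no bound $K_k\le Cn$ holds uniformly in $k$, although the average of the $K_k$ has order $n$.

**Theorem 1.2.** *There are negative definite diagonal $n\times n$ matrices and nondegenerate trajectories with*

*(1) $K_k\ge\frac\pi2(n-k)-\varepsilon$ for all $k$ at once, for any given $\varepsilon>0$;*

*(2) $K_k\ge cn\,\mathrm e^{c\sqrt{\log k}}$ for any given $k\le n/2$, where $c>0$ is an absolute constant.*

For the wider class of matrices in [17, Theorem 1.1], the conditioning of the eigenvectors enters.

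**Theorem 1.3.** *(1) Let $A=P^{-1}BP$ with $B$ real diagonal. For nondegenerate trajectories, the upper bounds of Theorem 1.1 hold after multiplication by $\|P\|\|P^{-1}\|$.*

*(2) Given distinct nonzero real numbers $\lambda_1,\dots,\lambda_n$ and $\varepsilon>0$, some matrix with these eigenvalues has a nondegenerate trajectory with $K_k\ge\pi k(n-k)-\varepsilon$ for all $k$.*

**Corollary 1.4.** *Let $f_l(t)=\sum_{i=1}^n\zeta_{li}\sigma_i\mathrm e^{\lambda_it}$, where the $\lambda_i$ are distinct real numbers, $\sigma_i>0$, and the $\zeta_{li}$ are independent standard Gaussian variables. For $1\le k<n$, the Wronskian of $f_1,\dots,f_k$ has at most $8\sqrt{nk(n-k)}$ real zeros in expectation. The sum of these expectations over $k$ lies between $\frac1\pi\binom n2$ and $6\binom n2$.*

For $k=1$ a linear bound is known (cf. [2]), and for $k=2$ it follows from [13]. For special coefficients, the Wronskian has $k(n-k)$ real zeros [13].

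Several earlier ideas are used. The Frenet frame moves by the Toda flow [11, 15]. We show that any two eigenvectors cross exactly once in an averaged sense, using a functional in the style of Glimm's interaction potential [7]. The closest result we know is Kodama and Ye's exact count of blow-ups in indefinite Toda lattices [9, Proposition 3.3]. The counting step follows the $k$-set arguments of Lovász [10] and Welzl [18]. Theorem 1.2 uses a tropical limit, as Allamigeon et al. [1] did for the curvature of central paths.

Section 2 collects the background. Section 3 proves Theorem 1.1, Section 4 proves Theorems 1.2 and 1.3, and Section 5 proves Corollary 1.4. Section 6 contains two examples, and Section 7 states what remains open.

## 2. Preliminaries

In this section $r(t)$ is a nondegenerate trajectory. Matrix norms are operator norms.

### 2.1. Curvatures and the Frenet Frame

Let $V_k=\|\dot r\wedge\dots\wedge r^{(k)}\|$ and $V_0=1$. Let $E_1,\dots,E_n$ be the Gram–Schmidt orthonormalization of $\dot r,\dots,r^{(n)}$. Put $b_k=\kappa_k\|\dot r\|$ and $b_0=b_n=0$, so that $K_k=\int b_k\,dt$.

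**Proposition 2.1** ([8]). *We have $b_k=V_{k-1}V_{k+1}/V_k^2$ for $1\le k<n$, and*

$$\dot E_k=-b_{k-1}E_{k-1}+b_kE_{k+1}.\tag{2.1}$$

By (2.1), the unit vector $\xi_k=E_1\wedge\dots\wedge E_k$ has speed $b_k$. Hence **$K_k$ is the length of the spherical curve $\xi_k$.**

Suppose $A$ is symmetric, with orthonormal eigenvectors $u_i$ and eigenvalues $\lambda_i$, and write $\dot r(0)=\sum v_iu_i$. As in the computation of $V_k$ in [17],

$$V_k\,\xi_k=\sum_{|J|=k}\ \prod_{i\in J}v_i\mathrm e^{\lambda_it}\prod_{\substack{i,j\in J\\ i<j}}(\lambda_j-\lambda_i)\ u_J,\tag{2.2}$$

where $u_J$ is the ordered wedge product of the $u_i$ with $i\in J$. Nondegeneracy means that the $\lambda_i$ are distinct and all $v_i\ne0$. We number the eigenvalues so that $\lambda_1<\dots<\lambda_n$.

### 2.2. Two Equivalent Systems

Let $d_k=V_k/V_{k-1}$. This is the distance from $r^{(k)}$ to the span of the lower derivatives, and $b_k=d_{k+1}/d_k$.

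**Proposition 2.2.** *If $P$ is invertible, then $K_k(r)\le\|P\|\|P^{-1}\|\,K_k(Pr)$.*

*Proof.* Applying $P$ multiplies each $d_k$ by a factor between $\|P^{-1}\|^{-1}$ and $\|P\|$. ∎

### 2.3. The Toda Equations

The following facts are classical [11, 15].

**Proposition 2.3.** *Let $A$ be symmetric, and put $a_k=\langle AE_k,E_k\rangle$. Then*

$$AE_k=b_{k-1}E_{k-1}+a_kE_k+b_kE_{k+1},\tag{2.3}$$

$$\dot b_k=(a_{k+1}-a_k)b_k,\qquad\dot a_k=2(b_k^2-b_{k-1}^2).\tag{2.4}$$

*Up to sign, $E_k\to u_k$ as $t\to-\infty$ and $E_k\to u_{n+1-k}$ as $t\to+\infty$.*

*Proof.* Write $(\dot r,\dots,r^{(n)})=QU$, where $Q=(E_1,\dots,E_n)$ and $U$ is upper triangular with diagonal entries $d_k$. Differentiation gives $Q^{\mathrm T}AQ=Q^{\mathrm T}\dot Q+\dot UU^{-1}$. The left side is symmetric, so (2.1) yields (2.3) and $a_k=\dot d_k/d_k$. This gives the first equation in (2.4). The second follows from $\dot a_k=2\langle AE_k,\dot E_k\rangle$.

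In (2.2), the term $J=\{1,\dots,k\}$ dominates at $-\infty$, and $J=\{n-k+1,\dots,n\}$ dominates at $+\infty$. Applying this to $k$ and $k-1$ gives the limits. ∎

### 2.4. Three Quoted Results

A *$k$-set* of a finite planar set is a subset of $k$ points strictly separated from the others by a line.

**Proposition 2.4** (Tóth [16]). *There is $c_0>0$ such that, whenever $n\ge2k>0$, some set of $n$ points has at least $c_0n\,\mathrm e^{c_0\sqrt{\log k}}$ $k$-sets.*

**Proposition 2.5** ([13, Theorem 2], applied to exponentials). *For distinct real $\lambda_i$, the span of $\mathrm e^{\lambda_1t},\dots,\mathrm e^{\lambda_nt}$ has a basis $f_1,\dots,f_n$ such that, for each $k<n$, the Wronskian of $f_1,\dots,f_k$ has $k(n-k)$ simple real zeros.*

**Proposition 2.6** ([5]). *If $\eta(t)$ is a smooth curve of unit vectors and $\zeta$ is a standard Gaussian vector, then the expected number of zeros of $\langle\zeta,\eta(t)\rangle$ is $\frac1\pi\int\|\dot\eta\|\,dt$.*

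## 3. Symmetric Matrices

Throughout this section $A$ is symmetric and $r(t)$ is nondegenerate. Define

$$\rho_k(i)=\langle E_k,u_i\rangle^2,\qquad\gamma_k(i,j)=(\lambda_j-\lambda_i)\int_{-\infty}^{+\infty}\rho_k(i)\rho_k(j)\,dt\quad(i<j),$$

and $G_k=\sum_{i<j}\gamma_k(i,j)$. The matrix $(\rho_k(i))$ is doubly stochastic. One may think of $\rho_k(i)$ as the probability that mode $i$ occupies position $k$, and of $\gamma_k(i,j)$ as the amount by which mode $j$ overtakes mode $i$ there.

Theorem 1.1 will follow from two propositions.

**Proposition 3.1** (crossing identities). *For $i<j$ and $1\le k\le n$,*

$$\sum_{l=1}^n\gamma_l(i,j)=1,\qquad\sum_{p<q}(q-p)\gamma_k(p,q)=(n+1)\Big(k-\frac12\Big)-k^2.\tag{3.1}$$

**Proposition 3.2.** *For $1\le k<n$ we have $K_k\le8(G_k+G_{k+1})+2$.*

### 3.1. The Functions $\rho_k(i)$

Put $\varphi_k(i)=2b_k\langle E_k,u_i\rangle\langle E_{k+1},u_i\rangle$ and $\varphi_0=\varphi_n=0$. Pair (2.1) and (2.3) with $u_i$ and multiply by $2\langle E_k,u_i\rangle$. This gives

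$$\dot\rho_k(i)=\varphi_k(i)-\varphi_{k-1}(i),\qquad2(\lambda_i-a_k)\rho_k(i)=\varphi_k(i)+\varphi_{k-1}(i).\tag{3.2}$$

Let $h_k=\rho_1+\dots+\rho_{k-1}+\frac12\rho_k$. Since $a_k=\sum_i\lambda_i\rho_k(i)$, we obtain

$$\dot h_k(j)=(\lambda_j-a_k)\rho_k(j)=\sum_i(\lambda_j-\lambda_i)\rho_k(i)\rho_k(j).\tag{3.3}$$

*Proof of Proposition 3.1.* Fix $i<j$, and let $\Phi=\sum_l\rho_l(i)h_l(j)$. By Proposition 2.3, $\Phi$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. The definition of $h_l$ gives

$$\sum_l\dot\rho_l(i)h_l(j)+\sum_l\dot h_l(i)\rho_l(j)=\sum_l\dot\rho_l(i)\cdot\sum_l\rho_l(j)=0.$$

Therefore, by (3.3),

$$\dot\Phi=\sum_l\big(\rho_l(i)\dot h_l(j)-\dot h_l(i)\rho_l(j)\big)=(\lambda_j-\lambda_i)\sum_l\rho_l(i)\rho_l(j),$$

because the terms containing $a_l$ cancel. Integration proves the first identity.

By (3.3) again,

$$\frac d{dt}\sum_qq\,h_k(q)=\sum_{p<q}(q-p)(\lambda_q-\lambda_p)\rho_k(p)\rho_k(q).$$

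The sum being differentiated tends to $k^2/2$ at $-\infty$ and to $(n+1)(k-\frac12)-k^2/2$ at $+\infty$. This proves the second identity. ∎

**Lemma 3.3.** *For all $k$ and $p$ we have $\sum_{i>p}\varphi_k(i)\ge0$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of $E_1,\dots,E_k$, and write $\Pi_{ij}=\langle\Pi u_i,u_j\rangle$. By (2.3),

$$b_k(E_kE_{k+1}^{\mathrm T}+E_{k+1}E_k^{\mathrm T})=\Pi A+A\Pi-2\Pi A\Pi.$$

Take diagonal entries in the basis $u_i$ and use $\Pi_{ii}=\sum_j\Pi_{ij}^2$. The result is $\varphi_k(i)=2\sum_j(\lambda_i-\lambda_j)\Pi_{ij}^2$. In the sum over $i>p$, the terms with $j>p$ cancel in pairs, and the others are nonnegative. ∎

### 3.2. The Functions $m_k(t)$

Define the mean absolute deviation $m_k=\sum_i|\lambda_i-a_k|\rho_k(i)$. The triangle inequality in (3.3) gives

$$\int_{-\infty}^{+\infty}m_k\,dt\le2G_k.\tag{3.4}$$

Since $a_k$ is the mean of the eigenvalues under $\rho_k$, we also have

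$$\sum_i(\lambda_i-a_k)_+\rho_k(i)=\sum_i(a_k-\lambda_i)_+\rho_k(i)=\frac{m_k}2.\tag{3.5}$$

There is no pointwise bound $b_k\le C(m_k+m_{k+1})$, even for $n=2$. We will prove an integrated substitute.

**Lemma 3.4.** *(1) For all $k$ and $p$, $\ \big|\frac d{dt}\sum_{i>p}\rho_k(i)\big|\le m_k$.*

*(2) For $k<n$, $\ b_k^2\le m_km_{k+1}+\frac12(m_k+m_{k+1})|a_{k+1}-a_k|$.*

*Proof.* (1) By (3.2), the derivative is the difference of $\sum_{i>p}\varphi_k(i)$ and $\sum_{i>p}\varphi_{k-1}(i)$. Both numbers are nonnegative by Lemma 3.3. Their sum is at most $m_k$ by (3.2) and (3.5).

(2) For every real $x$, we have $b_k=\sum_i(\lambda_i-x)\langle E_k,u_i\rangle\langle E_{k+1},u_i\rangle$. The Cauchy–Schwarz inequality gives

$$b_k^2\le\sum_i|\lambda_i-x|\rho_k(i)\cdot\sum_i|\lambda_i-x|\rho_{k+1}(i).$$

For $x=a_k$ the right side is at most $m_k(m_{k+1}+|a_{k+1}-a_k|)$. For $x=a_{k+1}$ it is at most $m_{k+1}(m_k+|a_{k+1}-a_k|)$. Average the two bounds. ∎

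**Lemma 3.5.** *Fix $k<n$ and put $m=m_k+m_{k+1}$. If $I$ is an interval, possibly unbounded, with $\int_Im\,dt\le\frac12$, then $\int_Ib_k\,dt\le2$.*

*Proof.* Choose $t_0\in I$ such that the integral of $m$ over the part of $I$ on each side of $t_0$ is at most $\frac14$. For $l=k,k+1$, let $\alpha_l$ be a median of the eigenvalues under $\rho_l$ at time $t_0$.

By Lemma 3.4(1), each of the sets $\{i:\lambda_i\ge\alpha_l\}$ and $\{i:\lambda_i\le\alpha_l\}$ has $\rho_l$-mass at least $\frac14$ throughout $I$. Hence (3.5) gives $|a_l-\alpha_l|\le2m_l$ on $I$. With the constant $D=\alpha_{k+1}-\alpha_k$, we get

$$|a_{k+1}-a_k-D|\le2m\quad\text{on }I.\tag{3.6}$$

Let $w(t)=b_k(t_0)\mathrm e^{D(t-t_0)}$. By (2.4) and (3.6),

$$\mathrm e^{-1/2}w\le b_k\le\mathrm e^{1/2}w\quad\text{on }I.$$

By Lemma 3.4(2), (3.6) and $m_km_{k+1}\le m^2/4$,

$$b_k^2\le\tfrac54m^2+\tfrac12m|D|\quad\text{on }I.\tag{3.7}$$

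We split $I$ into two parts.

(a) The set where $w\le|D|/2$ is empty if $D=0$. Otherwise the integral of the exponential $w$ over this set is at most $\frac12$. The integral of $b_k$ over it is thus at most $\sqrt{\mathrm e}/2$.

(b) On the rest of $I$ we have $|D|\le2\sqrt{\mathrm e}\,b_k$. Then (3.7) gives $b_k^2\le\frac54m^2+\sqrt{\mathrm e}\,mb_k$, which forces $b_k\le\frac94m$. The integral of $b_k$ over this part is at most $\frac98$.

Finally, $\sqrt{\mathrm e}/2+9/8<2$. ∎

*Proof of Proposition 3.2.* By (3.4), $\int m\,dt\le2(G_k+G_{k+1})$. So $\mathbb R$ splits into at most $4(G_k+G_{k+1})+1$ intervals to which Lemma 3.5 applies. ∎

### 3.3. Proof of Theorem 1.1 (1)

The first identity in (3.1) gives $\sum_kG_k=\binom n2$. Proposition 3.2 then yields

$$\sum_kK_k\le16\binom n2+2(n-1)\le18\binom n2.$$

For the lower bound, put $s_k(j)=\sum_{i<j}\rho_k(i)-\sum_{i>j}\rho_k(i)$. By (3.2),

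$$\begin{aligned}\sum_k\sum_{i<j}(\lambda_j-\lambda_i)\rho_k(i)\rho_k(j)&=\sum_k\sum_j(\lambda_j-a_k)\rho_k(j)s_k(j)\\&=\frac12\sum_{k=1}^{n-1}\sum_j\varphi_k(j)\big(s_k(j)+s_{k+1}(j)\big).\end{aligned}\tag{3.8}$$

Fix $k$, and let $\Omega_j=\sum_{i\le j}(\rho_k(i)+\rho_{k+1}(i))$, so that $\Omega_0=0$ and $\Omega_n=2$. Then

$$|\varphi_k(j)|\le b_k(\Omega_j-\Omega_{j-1}),\qquad s_k(j)+s_{k+1}(j)=\Omega_j+\Omega_{j-1}-2.$$

The inner sum in the last line of (3.8) is therefore at most

$$b_k\sum_j\Big|\int_{\Omega_{j-1}}^{\Omega_j}(2x-2)\,dx\Big|\le b_k\int_0^2|2x-2|\,dx=2b_k.$$

Integrating (3.8) in time gives $\binom n2\le\sum_kK_k$. ∎

### 3.4. Proof of Theorem 1.1 (2)

Assume $S\neq\emptyset$. Put $\Sigma=\sum_{k\in S}k(n-k)$ and $\gamma=\sum_{k\in S}(\gamma_k+\gamma_{k+1})$. By (3.1),

$$0\le\gamma(i,j)\le2,\qquad\sum_{i<j}(j-i)\gamma(i,j)=\sum_{k\in S}\big(2k(n-k)-1\big)\le2\Sigma.$$

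For $L>0$ and $d=j-i$, use $1\le d/L+(1-d/L)_+$. Each value of $d$ occurs for at most $n$ pairs, so

$$\sum_{i<j}\gamma(i,j)\le\frac{2\Sigma}L+2n\sum_{d\ge1}\Big(1-\frac dL\Big)_+\le\frac{2\Sigma}L+nL.$$

Take $L=\sqrt{2\Sigma/n}$. Since $|S|\le\min(n,\Sigma)\le\sqrt{n\Sigma}$, Proposition 3.2 gives

$$\sum_{k\in S}K_k\le16\sqrt{2n\Sigma}+2|S|\le25\sqrt{n\Sigma}.$$

The two special cases are $S=\{k\}$ and $S=\{1,\dots,k\}$. ∎

## 4. Relationship Between Total Curvatures and Line Arrangements

Consider $n$ lines $y=\theta_i+\lambda_is$ with distinct slopes. When $s$ is not the abscissa of a crossing, let $J_k(s)$ be the set of indices of the $k$ highest lines. Let $N_k$ be the number of times this set changes as $s$ runs through $\mathbb R$.

**Proposition 4.1.** *For every $\varepsilon>0$, some negative definite diagonal matrix has a nondegenerate trajectory with $K_k\ge\frac\pi2N_k-\varepsilon$ for all $k$.*

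*Proof.* Subtracting a constant from all slopes preserves the sets $J_k(s)$, so assume $\lambda_1<\dots<\lambda_n<0$. Take $A=\mathrm{diag}(\lambda_i)$ and $\dot r(0)=(\mathrm e^{L\theta_i})_i$.

At time $t=Ls$, the coefficient of $u_J$ in (2.2) is $\exp\big(L\sum_{i\in J}(\theta_i+\lambda_is)\big)$ times a positive number independent of $L$. Hence, for each noncrossing abscissa $s$,

$$\xi_k(Ls)\to u_{J_k(s)}\qquad(L\to+\infty).$$

Choose $N_k+1$ increasing values of $s$ whose consecutive sets $J_k(s)$ differ. Distinct vectors $u_J$ are orthogonal, so the length of $\xi_k$ is at least $\frac\pi2N_k-o(1)$. A sufficiently large $L$ works for all $k$. ∎

### 4.1. Proof of Theorem 1.2

(1) Take the lines $y=-i^2+is$. Then $J_k(s)$ consists of the $k$ elements of $\{1,\dots,n\}$ nearest to $s/2$. It runs through $n-k+1$ intervals of integers, so $N_k=n-k$.

(2) Rotate the set in Proposition 2.4 so that its points $(\lambda_i,\theta_i)$ have distinct abscissae. Let $M$ be its number of $k$-sets. Every $k$-set can be cut off by a nonvertical line. It is therefore a set $J_k(s)$ either for the lines $y=\theta_i+\lambda_is$ or for the lines $y=-\theta_i-\lambda_is$.

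One of these two arrangements has $N_k+1\ge M/2$. Since $N_k\ge1$, it has $N_k\ge M/4$. Proposition 4.1 with $\varepsilon=\frac12$ gives $K_k\ge M/4$. ∎

### 4.2. Proof of Theorem 1.3

Part (1) follows from Proposition 2.2 and Theorem 1.1, because $Pr$ is a nondegenerate trajectory of $B$.

For (2), take the basis in Proposition 2.5. For $\delta>0$, write

$$(f_1,\delta f_2,\dots,\delta^{n-1}f_n)^{\mathrm T}=C\,(\mathrm e^{\lambda_1t},\dots,\mathrm e^{\lambda_nt})^{\mathrm T}$$

with $C$ invertible. This vector is the velocity of a nondegenerate trajectory of $A=C\,\mathrm{diag}(\lambda_i)\,C^{-1}$.

The $J$th standard coordinate of $V_k\xi_k$ is $\delta^{\sum_{i\in J}(i-1)}$ times the Wronskian of $(f_i)_{i\in J}$. The power of $\delta$ is smallest only for $J=\{1,\dots,k\}$. Let $W_k$ be the corresponding Wronskian. Wherever $W_k(t)\ne0$, the vector $\xi_k(t)$ tends, as $\delta\to0$, to a fixed unit vector multiplied by the sign of $W_k(t)$.

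Each of the $k(n-k)$ sign changes thus contributes at least $\pi-o(1)$ to the length of $\xi_k$. ∎

## 5. Zeros of Random Wronskians

The next proposition is a form of Crofton's formula; see [12] for related formulas. We include a proof.

**Proposition 5.1.** *Let $r(t)$ be a nondegenerate trajectory, let $k<n$, and let $\zeta_1,\dots,\zeta_k$ be independent standard Gaussian vectors. The Wronskian $W$ of the functions $\langle\zeta_l,\dot r(t)\rangle$ has $K_k/\pi$ real zeros in expectation.*

*Proof.* We have $W=V_k\det(\langle\zeta_l,E_j\rangle)_{l,j\le k}$. Rank-deficient $(k-1)\times k$ matrices have codimension two. So, almost surely, the first $k-1$ rows are independent for all $t$.

There is then a smooth unit vector $\eta(t)$ in the span of $E_1,\dots,E_k$ that is orthogonal to $\zeta_1,\dots,\zeta_{k-1}$. The zeros of $W$ are those of $\langle\zeta_k,\eta\rangle$. By Proposition 2.6, it suffices to show that $\mathbb E\|\dot\eta(t)\|=b_k(t)$.

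Fix $t$. Let $H$ be the plane in the span of $E_1,\dots,E_{k+1}$ orthogonal to $\zeta_1,\dots,\zeta_{k-1}$. Let $x$ and $y$ be the projections of $E_k$ and $E_{k+1}$ onto $H$. They are almost surely independent vectors.

Both $\eta$ and $\dot\eta$ lie in $H$, and $\eta$ is orthogonal to $y$ and to $\dot\eta$. Thus $\dot\eta$ is parallel to $y$. Differentiating $\langle\eta,E_{k+1}\rangle=0$ gives $\langle\dot\eta,y\rangle=b_k\langle\eta,x\rangle$. Hence

$$\|\dot\eta\|=b_k\frac{\|x\wedge y\|}{\|y\|^2}.$$

The distribution of $H$ is invariant under rotations in the plane of $E_k$ and $E_{k+1}$. Averaging over these rotations gives

$$\mathbb E\|\dot\eta\|=b_k\,\mathbb E\,\frac1{2\pi}\int_0^{2\pi}\frac{\|x\wedge y\|\,d\theta}{\|x\cos\theta+y\sin\theta\|^2}=b_k,$$

since the integrand is the angular speed along an ellipse centred at the origin. ∎

*Proof of Corollary 1.4.* Multiplying all $f_l$ by one exponential preserves the zeros of the Wronskians, so assume all $\lambda_i\ne0$. Apply Proposition 5.1 and Theorem 1.1 to $A=\mathrm{diag}(\lambda_i)$ and $\dot r(0)=(\sigma_i)_i$. The constants follow from $25/\pi<8$ and $18/\pi<6$. ∎

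## 6. Examples

### 6.1. Example 1

Let $A=\mathrm{diag}(-n,\dots,-1)$ and $\dot r_i(0)=\binom{n-1}{i-1}^{1/2}$. Then $V_1^2=\mathrm e^{-2nt}(1+\mathrm e^{2t})^{n-1}$. By (2.4),

$$b_1^2=\tfrac14(\log V_1^2)'',\qquad(\log b_k)''=2(b_{k+1}^2-2b_k^2+b_{k-1}^2).$$

Induction on $k$ gives

$$b_k=\frac{\sqrt{k(n-k)}}{2\cosh t},\qquad K_k=\frac\pi2\sqrt{k(n-k)}.$$

The total torsion has order $\sqrt n$, and $\sum_kK_k\sim\frac{\pi^2}8\binom n2$.

Now keep the matrix and take $\dot r_i(0)=\mathrm e^{-Li^2}$ with $L$ large. By Section 4.1, the total torsion is at least $\frac\pi2(n-2)-\varepsilon$. So the initial value can change the order of the total torsion, whereas Theorem 1.1 fixes the order of the sum.

### 6.2. Example 2

The open Toda chain has Hamiltonian

$$\frac12\sum_{k=1}^np_k^2+\sum_{k=1}^{n-1}\mathrm e^{x_k-x_{k+1}}.$$

The variables $a_k=-p_k/2$ and $b_k=\frac12\mathrm e^{(x_k-x_{k+1})/2}$ satisfy (2.4).

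Given a solution, let $A$ be the tridiagonal matrix with entries $a_k(0)$ and $b_k(0)$, shifted by a scalar matrix so that it is invertible. Let $\dot r(0)$ be the first coordinate vector. The initial Frenet frame is then the standard basis, and by uniqueness the trajectory has the same functions $b_k(t)$ as the chain. Theorem 1.1 shows that every solution, at every energy, satisfies

$$n(n-1)\le\int_{-\infty}^{+\infty}\sum_{k=1}^{n-1}\mathrm e^{(x_k-x_{k+1})/2}\,dt\le18\,n(n-1).$$

## 7. Conclusion and Future Work

For nondegenerate trajectories of symmetric systems, the sum of all total curvatures is determined by the dimension up to an absolute factor. The largest possible value of $K_1+\dots+K_k$ has order $nk$. For diagonalizable systems with real eigenvalues, a sum much larger than $n^2$ certifies that every diagonalizing matrix is ill conditioned.

Two questions remain open here.

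First, the best constant in the upper bound of Theorem 1.1(1) lies between $\pi/2$ and $18$. We do not know whether it equals $\pi/2$, which would mean one right angle for each pair of modes.

Second, for $k\le n/2$ the supremum of a single $K_k$ lies between $cn\,\mathrm e^{c\sqrt{\log k}}$ and $25n\sqrt k$. By Proposition 4.1, any upper bound for it also bounds the number of planar $k$-sets. For $k$-sets, Dey [4] proved the bound $O(nk^{1/3})$, and preprints from 2026 reach $O_\delta(nk^\delta)$ for every $\delta>0$ (see [3, Section 1.1]). We have not extended these improvements to total curvatures.
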